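# Convexity of reachable sets of Lipschitz control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reißig proved that an ordinary differential equation with $C^{1,1}$ right-hand side maps a ball onto a convex set if the radius is below an explicit bound. We strengthen this theorem and extend it to systems with inputs. Our main result is a necessary and sufficient condition, in terms of the right-hand side alone, for a Lipschitz control system in a Hilbert space to propagate a prescribed amount of uniform convexity. For additive inputs it yields a Riccati equation whose escape time is a sharp bound on the duration of convexity. Without inputs, it yields Reißig's bound with the norm of the second derivative replaced by a transversal part, which can be finite when the right-hand side is not $C^{1,1}$. For every Lipschitz vector field, the new constant determines the exact short-time asymptotics of the largest admissible radius. We apply the criterion to a pendulum with bounded torque.

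## 1 Introduction

A closed convex reachable set is determined by its support function, so it can be approximated from inside and outside by following extremal trajectories. It is therefore useful to be able to decide from the equations whether reachable sets are convex.

The basic result for the equation $\dot x=f(t,x)$ in a Hilbert space is due to Reißig [1]. Let $\mu_+(A)$ and $\mu_-(A)$ be the supremum and the infimum of $\langle x,Ax\rangle$ over the unit sphere. Suppose that $2\mu_+(D_2f)-\mu_-(D_2f)\le M_1$ and that $D_2f(t,\cdot)$ is locally Lipschitz with constant $M_2$. Then the set reached from a ball of radius $r$ after time $T$ is convex if

$$
rM_2\int_0^T e^{M_1s}\,ds\le 1. \tag{1}
$$

No better bound in terms of $M_1$ and $M_2$ is possible.

Strongly convex initial sets were treated in [2], and Weber and Reißig [3] obtained strong convexity of the reachable set. These results concern a single flow of class at least $C^{1,1}$. The same smoothness is assumed in Polyak's convexity principle [4] and in its development by Ivanov [5].

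Consider now the control system

$$
\dot x=f(t,x,u(t)),\qquad u(t)\in U. \tag{2}
$$

Under smoothness and strong convexity assumptions on the data, Pliś [6] proved convexity for short times, and Łojasiewicz [7] gave an explicit time. As explained in [1], the latter result reduces to (1) with $M_1\ge3\|D_2f\|$ when there are no inputs, so it cannot profit from contraction. Strong convexity of set-valued integrals and of reachable sets of linear systems is studied in [8, 9]. Colombo and Nguyen [10] treat planar systems starting from the origin, with a normal linearization and a small nonlinearity. Lew, Bonalli and Pavone [11] describe the convex hulls of reachable sets that need not be convex.

In this paper we prescribe a family of uniformly convex sets $K(t)$ and ask when (2) carries Minkowski summands of $K(s)$ to Minkowski summands of $K(t)$. Theorem 3.1 answers this question by a necessary and sufficient condition, with no differentiability assumption on $f$. The criterion improves on (1) in three ways.

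* **Inputs are admitted.** For additive inputs, convexity lasts until the solution of $\dot R=N_0+N_1R+N_2R^2$, $R(0)=r$, escapes to infinity (Theorem 4.1). This time is sharp (Theorem 4.5), and it can be infinite in the presence of persistent disturbances.
* **The constant is smaller.** $M_2$ is replaced by a bound $N_2$ on second differences of $\langle n,f\rangle$ in directions perpendicular to $n$ (Corollary 4.2). The gain can be arbitrarily large (Example 4.4).
* **The smoothness assumption is exact.** For every Lipschitz vector field, the product of $T$ and the largest admissible radius tends to the reciprocal of the least such $N_2$ as $T\downarrow0$ (Theorem 4.3). Finiteness of $N_2$ is thus necessary for any bound of the form (1). It does not imply $C^{1,1}$ smoothness.

Section 2 fixes notation, and Section 3 contains the criterion. Section 4 specializes it to balls $K(t)$. In Section 5 we use other sets $K(t)$ to treat the pendulum of [1] with a bounded torque, a system whose velocity sets are segments.

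## 2 Preliminaries

Throughout, $X$ is a real Hilbert space with $\dim X\ge2$, closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. We put $I=[t_0,t_1]$ and $T=t_1-t_0>0$. The Hausdorff distance is denoted by $d$, and $\mathcal K$ is the class of nonempty closed bounded convex subsets of $X$. These sets are weakly compact, so $\mathcal K$ is closed under addition. The *support function* and the *slices* of a bounded set $A$ are

$$
\sigma_A(p)=\sup_{x\in A}\langle p,x\rangle,\qquad
\Sigma(A,p,\varepsilon)=\{x\in A:\langle p,x\rangle\ge\sigma_A(p)-\varepsilon\}.
$$

For $A,A'\in\mathcal K$ we have

$$
d(A,A')=\sup_{p\in\mathbb S}|\sigma_A(p)-\sigma_{A'}(p)|,\qquad
\operatorname{dist}(y,A)=\sup_{p\in\mathbb S}\max\{0,\langle p,y\rangle-\sigma_A(p)\}. \tag{3}
$$

A set $A$ is a *summand* of $K\in\mathcal K$ if $A\in\mathcal K$ and $A+C=K$ for some $C\in\mathcal K$. For $A\in\mathcal K$, this holds iff $\sigma_K-\sigma_A$ is convex. Summands of $r\mathbb B$ are called *$r$-convex*. They are exactly the nonempty intersections of closed balls of radius $r$ [12].

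Given orthonormal vectors $e_1,e_2$, put $n(\theta)=e_1\cos\theta+e_2\sin\theta$ and $h=n'$. Let $\mathcal D\psi=\psi''+\psi$, in the sense of distributions. We use the following classical test; see [13] for background.

**Proposition 2.1.** *Let $g\colon X\to\mathbb R$ be continuous and positively homogeneous, and let $P\subseteq X\setminus\{0\}$ be an open cone. Then $g$ is convex on every segment in $P$ iff $\mathcal D(g\circ n)\ge0$ on $n^{-1}(P)$ for all orthonormal $e_1,e_2$. For $P=X\setminus\{0\}$, this is equivalent to the convexity of $g$ on $X$.*

Let $F$ be of class $C^2$, and let $y(\theta)$ be a curve with $y'=\rho h$, where $\rho$ is Lipschitz. For $\psi=\langle n,F(y)\rangle$ and $A=F'(y)$, differentiation gives

$$
\begin{aligned}
\psi'&=\langle h,F(y)\rangle+\rho\langle n,Ah\rangle,\\
\mathcal D\psi&=\rho'\langle n,Ah\rangle+\rho\big(2\langle h,Ah\rangle-\langle n,An\rangle\big)+\rho^2\langle n,F''(y)h^2\rangle .
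\end{aligned}\tag{4}
$$

In (2), $U$ is any nonempty set, and $f\colon I\times X\times U\to X$ satisfies the following standing hypothesis.

**(H)** All maps $f(t,\cdot,u)$ are Lipschitz with a common constant $L$, and $f(\cdot,0,\cdot)$ is bounded. For each $x$, the maps $f(\cdot,x,u)$, $u\in U$, are equicontinuous.

The *Hamiltonian* $H(t,x,p)=\sup_{u\in U}\langle p,f(t,x,u)\rangle$ is then continuous, and it is $L\|p\|$-Lipschitz in $x$.

The *reachable set* $\mathcal R(t,s,A)$ is the closure of the set of values $x(t)$ of solutions with $x(s)\in A$ and piecewise constant inputs. Taking the closure is redundant if $A$ is closed and there are no inputs. If $X=\mathbb R^n$, $A$ and $U$ are compact, $f$ is continuous and the sets $f(t,x,U)$ are convex, then $\mathcal R(t,s,A)$ is the set reachable with measurable inputs, by Filippov's theorem.

Reachable sets have the semigroup property. For bounded initial sets they depend continuously on $t$, and Gronwall's lemma gives

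$$
d\big(\mathcal R(t,s,A),\mathcal R(t,s,A')\big)\le e^{L(t-s)}d(A,A'). \tag{5}
$$

**Proposition 2.2.** *Let $[s,s+\tau]\subseteq I$, and let $V(x)$ be the closure of the set of integrals $\int_s^{s+\tau}f(t,x,u(t))\,dt$ with $u$ piecewise constant. Then $V(x)\in\mathcal K$, with support function*

$$
\bar H(x,p)=\int_s^{s+\tau}H(t,x,p)\,dt .
$$

*If $M$ bounds the speed of all solutions starting in $A$ at time $s$, then*

$$
d\Big(\mathcal R(s+\tau,s,A),\ \bigcup_{x\in A}(x+V(x))\Big)\le LM\tau^2. \tag{6}
$$

*Proof.* Divide the interval into pieces of lengths $\tau_i$, and freeze the time argument of $f$ at a point $s_i$ of each piece. The set of integrals becomes the convex set $\sum_i\tau_i\operatorname{conv}f(s_i,x,U)$, whose support function is a Riemann sum for $\bar H$. By equicontinuity, these sets converge to $V(x)$ as the mesh tends to zero. Estimate (6) follows from $\|f(t,x(t),u)-f(t,x(s),u)\|\le LM\tau$. ∎

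## 3 Propagation of summands

We call $K\colon I\to\mathcal K$, with support function $k(t,p)=\sigma_{K(t)}(p)$, a *comparison family* if it has two properties.

**(K1)** Each $k(\cdot,p)$ is of class $C^1$, and $\partial_tk$ is bounded on $I\times\mathbb S$.

**(K2)** The quantity $\nu(\varepsilon)=\sup_{t\in I,\,p\in\mathbb S}\operatorname{diam}\Sigma(K(t),p,\varepsilon)$ tends to $0$ as $\varepsilon\downarrow0$.

An example is $K(t)=R(t)\mathbb B$ with $R\ge0$ of class $C^1$.

For $p\ne0$, let $z(t,p)$ be the unique maximizer of $\langle p,\cdot\rangle$ on $K(t)$. Let $M$ bound $|k|$ and $|\partial_tk|$ on $I\times\mathbb S$, and let $p,q\in\mathbb S$ and $|t-s|\le\tau$. Then $z(t,p)$ lies within $M\tau$ of a point of $\Sigma(K(s),p,2M\tau)$, and $z(t,q)\in\Sigma(K(t),p,2M\|p-q\|)$. Hence $z$ is continuous and

$$
\|z(t,p)-z(s,p)\|\le\zeta(\tau):=M\tau+\nu(2M\tau). \tag{7}
$$

Define

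$$
G(t,c,p)=\partial_tk(t,p)-H\big(t,z(t,p)-c,p\big),\qquad G(t,c,0)=0. \tag{8}
$$

This function is continuous in $t$, and it is continuous and positively homogeneous in $p$ whenever $\partial_tk(t,\cdot)$ is continuous. We include the continuity of $\partial_tk(t,\cdot)$ in (K1).

**Theorem 3.1.** *Assume (H), and let $K$ be a comparison family. The following are equivalent.*

1. *For all $s<t$ in $I$ and every summand $A$ of $K(s)$, the set $\mathcal R(t,s,A)$ is a summand of $K(t)$.*
2. *The same holds for every translate $A$ of $K(s)$.*
3. *The function $G(t,c,\cdot)$ is convex for all $t\in I$ and $c\in X$.*

For a given initial set, it suffices to check the condition near its reachable sets.

**Theorem 3.2.** *Assume (H). Let $K$ be a comparison family, let $\Omega$ be a summand of $K(t_0)$, and put $\mathcal R(t)=\mathcal R(t,t_0,\Omega)$. Suppose there is $\eta>0$ such that, for all $t\in I$ and $c\in X$, the function $G(t,c,\cdot)$ is convex on every segment contained in the open cone*

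$$
P(t,c)=\{p\ne0:\operatorname{dist}(z(t,p)-c,\mathcal R(t))<\eta\}.
$$

*Then, for all $t\in I$, the set $\mathcal R(t)$ is a summand of $K(t)$. In particular, it is convex.*

The condition is suggested by a formal computation. If $\mathcal R(t)$ is strictly convex, then $v=k-\sigma_{\mathcal R}$ solves $\partial_tv=G(t,\nabla v,p)$, and we want $v$ to stay convex. Preservation of convexity by Hamilton–Jacobi equations is a well-studied subject [14, 15, 16]. Here, however, the convexity of $\mathcal R(t)$ is part of the claim, so the equation is not available in advance.

We use instead an Euler approximation of reachable sets, in the spirit of [17], and construct a complementary summand along with it. The next lemma provides one step.

**Lemma 3.3.** *Assume the hypotheses of Theorem 3.2, and let $M$ also bound $\|f\|$. There are $\varepsilon_0>0$ and a nondecreasing function $\Theta$ with $\Theta(0+)=0$ that have the following property. Let $[s,s+\tau]\subseteq I$, $S,C\in\mathcal K$ and $\delta=d(S+C,K(s))$. If none of $\tau$, $\delta$ and $d(S,\mathcal R(s))$ exceeds $\varepsilon_0$, then there are $S',C'\in\mathcal K$ with*

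$$
d\big(S',\mathcal R(s+\tau,s,S)\big)\le\tau\,\Theta(\delta+\tau), \tag{9}
$$

$$
d\big(S'+C',K(s+\tau)\big)\le(1+L\tau)\delta+\tau\,\Theta(\tau). \tag{10}
$$

*Proof.* **1.) Slices and constants.** Put $\nu_\delta(\varepsilon)=\delta+\nu(\varepsilon+2\delta)$, and let $p\in\mathbb S$. Each point of $\Sigma(S+C,p,\varepsilon)$ lies within $\delta$ of a point of $\Sigma(K(s),p,\varepsilon+2\delta)$. Therefore

$$
\|y-z(s,p)\|\le\nu_\delta(\varepsilon)\qquad\text{for }y\in\Sigma(S+C,p,\varepsilon). \tag{11}
$$

Adding a maximizer from the other set shows that $\Sigma(S,p,\varepsilon)$ and $\Sigma(C,p,\varepsilon)$ have diameter at most $2\nu_\delta(\varepsilon)$. For $\delta\le1$ we also have $\operatorname{diam}C\le\Delta:=2M+2$.

Choose $\alpha\in(0,1]$ with $\nu(2\alpha)<\eta$, and then $\beta\in(0,\alpha]$ with $2\nu(3\beta^2+2\Delta\beta)<\alpha$. Put $M'=24M\Delta/\alpha$ and $M''=M'+2M$. Finally, choose $\varepsilon_0\in(0,1]$ so small that $\delta,\tau\le\varepsilon_0$ implies

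$$
\begin{gathered}
\nu_\delta(\alpha)+\zeta(\tau)+\varepsilon_0+M\tau<\eta,\qquad 2\nu_\delta(2\beta^2+2\Delta\beta)\le\alpha,\\
4\delta\le\alpha,\qquad M''\tau+2\delta\le\beta^2.
\end{gathered}\tag{12}
$$

**2.) The set $S'$.** With the notation of Proposition 2.2, let $E=\bigcup_{x\in S}(x+V(x))$ and $S'=\overline{\operatorname{conv}}\,E$. Then

$$
\sigma_{S'}(p)=\sup_{x\in S}\big(\langle p,x\rangle+\bar H(x,p)\big).
$$

Fix $y\in S'$, and pick $y_0\in S$ with $\|y-y_0\|\le M\tau$. Suppose $p\in\mathbb S$ and $0<\lambda<\langle p,y\rangle-\sigma_S(p)-\bar H(y,p)$. Then some $x\in S$ satisfies

$$
\langle p,x\rangle+\bar H(x,p)>\sigma_S(p)+\bar H(y,p)+\lambda .
$$

Since $|\bar H(\cdot,p)|\le M\tau$, both $x$ and $y_0$ lie in $\Sigma(S,p,2M\tau)$. Thus $\|x-y\|\le\ell:=M\tau+2\nu_\delta(2M\tau)$, and

$$
\lambda<\bar H(x,p)-\bar H(y,p)\le L\tau\ell .
$$

By (3), $\operatorname{dist}(y,S+V(y))\le L\tau\ell$. So there is $x'\in S$ with $\operatorname{dist}(y,x'+V(y))\le L\tau\ell$, and then $\|y-x'\|\le\tau(M+L\ell)$. As $V$ is $L\tau$-Lipschitz,

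$$
\operatorname{dist}(y,E)\le L\tau\ell+L\tau^2(M+L\ell).
$$

Together with $E\subseteq S'$ and (6), this gives an estimate of the form (9).

**3.) Where $G$ is convex.** Let $t\in[s,s+\tau]$. We first show that

$$
q\in\mathbb S,\ \ c\in\Sigma(C,q,\alpha)\quad\Longrightarrow\quad q\in P(t,c). \tag{13}
$$

Let $x$ maximize $\langle q,\cdot\rangle$ on $S$. By (7) and (11), $\|z(t,q)-c-x\|\le\zeta(\tau)+\nu_\delta(\alpha)$. Moreover $\operatorname{dist}(x,\mathcal R(t))\le\varepsilon_0+M\tau$. So (13) follows from (12).

Put $\bar G(c,p)=\int_s^{s+\tau}G(t,c,p)\,dt$. We claim that, for $p,q\in\mathbb S$,

$$
c\in\Sigma(C,p,\beta^2)\cap\Sigma(C,q,\beta^2)\quad\Longrightarrow\quad\bar G(c,\cdot)\text{ is convex on }[p,q]. \tag{14}
$$

Suppose first that $\|p+q\|\ge2\beta$. Each $y\in[p,q]$ satisfies $\|y\|\ge\beta$ and $\sigma_C(y)-\langle y,c\rangle\le\beta^2$. Hence $c\in\Sigma(C,y/\|y\|,\alpha)$, and (13) gives $[p,q]\subseteq P(t,c)$.

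Suppose next that $\|p+q\|<2\beta$. Every $c'\in C$ then satisfies

$$
\sigma_C(p)-\langle p,c'\rangle\le\beta^2+\langle q,c'-c\rangle+\langle p+q,c-c'\rangle\le2\beta^2+2\Delta\beta .
$$

By step 1 and (12), $\operatorname{diam}C\le\alpha$. Now (13) gives $P(t,c)=X\setminus\{0\}$, so $G(t,c,\cdot)$ is convex on $X$. In both cases, integration over $t$ proves (14).

**4.) The set $C'$.** For each $p\in\mathbb S$, choose $x_p\in S$ and $c_p\in C$ with $\|x_p+c_p-z(s,p)\|\le\delta$. Then $c_p\in\Sigma(C,p,2\delta)$.

If $\|y-p\|\le\alpha/(4\Delta)$ and $q=y/\|y\|$, then $\|q-p\|\le\alpha/(2\Delta)$. Hence $\sigma_C(q)-\langle q,c_p\rangle\le2\delta+\alpha/2\le\alpha$. By (13), $\bar G(c_p,\cdot)$ is convex on the ball of radius $\alpha/(4\Delta)$ about $p$.

Since $|\bar G(c_p,y)|\le2M\tau\|y\|$, the restriction to that ball has a subgradient $\xi_p$ at $p$, and $\|\xi_p\|\le M'\tau$. Homogeneity gives $\langle p,\xi_p\rangle=\bar G(c_p,p)$. By (14), the subgradient inequality extends along $[p,q]$ to give

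$$
\langle q,\xi_p\rangle\le\bar G(c_p,q)\qquad\text{if }q\in\mathbb S\text{ and }c_p\in\Sigma(C,q,\beta^2). \tag{15}
$$

Define $C'=\overline{\operatorname{conv}}\{c_p+\xi_p:p\in\mathbb S\}$.

**5.) The sum $S'+C'$.** Let $q\in\mathbb S$. By (7) and (8), for all $x,c\in X$,

$$
\big|k(s,q)+\bar H(x,q)+\bar G(c,q)-k(s+\tau,q)\big|\le L\tau\big(\|x+c-z(s,q)\|+\zeta(\tau)\big). \tag{16}
$$

Using $x_q$ and $c_q$, we obtain the lower bound

$$
\begin{aligned}
\sigma_{S'+C'}(q)&\ge\langle q,x_q+c_q\rangle+\bar H(x_q,q)+\bar G(c_q,q)\\
&\ge k(s+\tau,q)-(1+L\tau)\delta-L\tau\zeta(\tau).
\end{aligned}
$$

For the upper bound we have to estimate

$$
Z=\langle q,x+c_p\rangle+\bar H(x,q)+\langle q,\xi_p\rangle-k(s+\tau,q)
$$

for arbitrary $x\in S$ and $p\in\mathbb S$. Pick $y\in K(s)$ with $\|x+c_p-y\|\le\delta$.

If $\langle q,y\rangle\le k(s,q)-M''\tau$, then $Z\le\delta-M''\tau+2M\tau+M'\tau=\delta$.

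Otherwise $\|y-z(s,q)\|\le\nu(M''\tau)$ and $x+c_p\in\Sigma(S+C,q,M''\tau+2\delta)$. By (12), this implies $c_p\in\Sigma(C,q,\beta^2)$. Now (15) and (16) give

$$
Z\le\delta+L\tau\big(\delta+\nu(M''\tau)+\zeta(\tau)\big).
$$

In view of (3), the two bounds prove an estimate of the form (10). ∎

*Proof of Theorem 3.2.* Since $I$ may be shortened, it suffices to treat $t=t_1$. We may also assume that $f$ is bounded. Indeed, replace its state argument by the projection onto a closed ball that contains the $\eta$-neighborhoods of all the sets $\mathcal R(t)$. This affects neither these sets nor the hypotheses.

Let $\tau=T/m$ and $s_j=t_0+j\tau$, and put

$$
\bar\delta=Te^{LT}\Theta(\tau),\qquad \bar e=Te^{LT}\Theta(\bar\delta+\tau).
$$

For large $m$, none of $\tau,\bar\delta,\bar e$ exceeds $\varepsilon_0$. Start with $S_0=\Omega$ and with $C_0\in\mathcal K$ such that $S_0+C_0=K(t_0)$, and apply Lemma 3.3 repeatedly. By (5), the errors $\delta_j=d(S_j+C_j,K(s_j))$ and $e_j=d(S_j,\mathcal R(s_j))$ satisfy

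$$
\delta_{j+1}\le e^{L\tau}\delta_j+\tau\Theta(\tau),\qquad e_{j+1}\le e^{L\tau}e_j+\tau\Theta(\delta_j+\tau).
$$

By induction, $\delta_j\le\bar\delta$ and $e_j\le\bar e$, so the lemma applies at every step.

Now let $m\to\infty$. The closed set $\mathcal R(t_1)$ is the Hausdorff limit of the convex sets $S_m$, so it is convex. The function $k(t_1,\cdot)-\sigma_{\mathcal R(t_1)}$ is the limit of the functions $\sigma_{C_m}$, so it is convex as well. ∎

*Proof of Theorem 3.1.* Theorem 3.2 shows that 3 implies 1, and 1 clearly implies 2.

Assume 2. Let $s<t_1$, $c\in X$, $p\in\mathbb S$ and $A=K(s)-c$. By (6),

$$
\sigma_{\mathcal R(s+\tau,s,A)}(p)=\sup_{x\in A}\big(\langle p,x\rangle+\bar H(x,p)\big)+O(\tau^2).
$$

The supremum may be restricted to a slice of depth $O(\tau)$, and by (K2) these slices shrink to $z(s,p)-c$. The right-hand side therefore equals

$$
k(s,p)-\langle p,c\rangle+\tau H(s,z(s,p)-c,p)+o(\tau).
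$$

By homogeneity it follows that, for all $p\in X$,

$$
G(s,c,p)=\lim_{\tau\downarrow0}\frac{k(s+\tau,p)-\sigma_{\mathcal R(s+\tau,s,A)}(p)-\langle p,c\rangle}{\tau}.
$$

Each quotient is convex in $p$, hence so is the limit. The case $s=t_1$ follows by continuity. ∎

**Corollary 3.4.** *Assume (H). Let $H(t,\cdot,\cdot)$ be of class $C^2$ on $X\times(X\setminus\{0\})$, and let $R\colon I\to(0,\infty)$ be of class $C^1$. Then $\mathcal R(t,s,A)$ is $R(t)$-convex for all $s<t$ and all $R(s)$-convex sets $A$ iff*

$$
\dot R\ \ge\ H_{pp}(h,h)+R\big(2H_{xp}(h,h)-H_xn\big)+R^2H_{xx}(h,h)
$$

*for all $t$, all $x$ and all orthonormal $n,h$. The derivatives are evaluated at $(t,x,n)$.*

*Proof.* Take $K(t)=R(t)\mathbb B$, so that $G(t,c,n)=\dot R-H(t,Rn-c,n)$ for $n\in\mathbb S$. Apply Proposition 2.1 and Theorem 3.1, using $n'=h$, $h'=-n$ and Euler's identity $H_pn=H$. ∎

## 4 Convexity of reachable sets

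We now derive explicit bounds for

$$
\dot x=f(t,x)+w(t),\qquad w(t)\in W. \tag{17}
$$

Let $N_1\in\mathbb R$ and $N_2\ge0$. We say that a map $F$ is *of type $(N_1,N_2)$* on an open set $O\subseteq X$ if, for all $x\in O$ and all orthonormal $n,h$,

$$
\limsup_{s\downarrow0}\frac{2\langle h,F(x+sh)-F(x)\rangle-\langle n,F(x+sn)-F(x)\rangle}{s}\le N_1, \tag{18}
$$

$$
\langle n,F(x+sh)-2F(x)+F(x-sh)\rangle\le N_2s^2\quad\text{whenever }[x-sh,x+sh]\subseteq O. \tag{19}
$$

Every $L$-Lipschitz map satisfies (18) with $N_1=3L$. Under the hypotheses of [1] recalled in Section 1, $f(t,\cdot)$ is of type $(M_1,M_2)$. For $F$ of class $C^2$, condition (19) bounds only the component of $F''(x)h^2$ perpendicular to $h$.

Given also $r,N_0\ge0$, let $R\colon[0,T^*)\to[0,\infty)$ be the maximal solution of

$$
\dot R=N_0+N_1R+N_2R^2,\qquad R(0)=r. \tag{20}
$$

**Theorem 4.1.** *Let $f\colon I\times X\to X$ be continuous, and Lipschitz in $x$ uniformly in $t$. Let $\Omega$ be $r$-convex and $W$ be $N_0$-convex, and let $\mathcal R(t)$ be the reachable set of (17) from $\Omega$. Suppose there is $\eta>0$ such that, for each $t\in I$, the map $f(t,\cdot)$ is of type $(N_1,N_2)$ on the open $\eta$-neighborhood of $\mathcal R(t)$.*

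*Then $\mathcal R(t)$ is $R(t-t_0)$-convex whenever $t-t_0<T^*$, and $\mathcal R(t_1)$ is convex if $T\le T^*$.*

*Proof.* Suppose first that $T<T^*$. We check the hypothesis of Theorem 3.2 for $K(t)=R(t-t_0)\mathbb B$. Fix $t$, $c$ and orthonormal $e_1,e_2$. Let $\Pi$ be the orthogonal projection onto their span $Y$, and define $F\colon Y\to Y$ by $F(y)=\Pi f(t,y-c)$. Then

$$
G(t,c,n(\theta))=\dot R-\sigma_W(n(\theta))-\psi(\theta),\qquad\psi=\langle n,F(Rn)\rangle .
$$

As $W$ is $N_0$-convex, $\mathcal D(\sigma_W\circ n)\le N_0$.

Let $n(\theta_0)\in P(t,c)$. Then $F$ is of type $(N_1,N_2)$ near $Rn(\theta_0)$. By Rademacher's theorem, $F$ is differentiable almost everywhere in $Y$, and (18) bounds its derivative at such points near $Rn(\theta_0)$. This bound and (19) are preserved by averaging. So, on a fixed smaller neighborhood, the mollifications $F_\varepsilon$ satisfy

$$
2\langle h,F_\varepsilon'h\rangle-\langle n,F_\varepsilon'n\rangle\le N_1,\qquad\langle n,F_\varepsilon''h^2\rangle\le N_2
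$$

for all orthonormal $n,h\in Y$ and all small $\varepsilon$.

Apply (4) to $F_\varepsilon$ with $\rho=R$, and let $\varepsilon\to0$. This gives $\mathcal D\psi\le N_1R+N_2R^2$ near $\theta_0$. By (20), $\mathcal D\,G(t,c,n(\cdot))\ge0$ there. Proposition 2.1 and Theorem 3.2 now give the assertion.

The general case follows by shortening $I$. For $T=T^*$, note that $\mathcal R(t_1)$ is the Hausdorff limit of the convex sets $\mathcal R(t)$ as $t\uparrow t_1$. ∎

In particular, convexity is never lost if $N_2>0$ and

$$
N_1<0,\qquad N_1^2\ge4N_0N_2,\qquad 2N_2r\le-N_1+\sqrt{N_1^2-4N_0N_2},
$$

because $T^*=\infty$ in this case. If instead $N_0=0$, then

$$
R(t)=\frac{re^{N_1t}}{1-rN_2\int_0^te^{N_1s}\,ds}. \tag{21}
$$

For estimates of this form with $C^{1,1}$ data in $\mathbb R^n$, see [3]. The next corollary covers right-hand sides that are only locally defined.

**Corollary 4.2.** *Let $O\subseteq I\times X$ be relatively open, and let $f\colon O\to X$ and $D_2f$ be continuous. Let each $f(t,\cdot)$ be of type $(N_1,N_2)$ on its domain. Suppose that the solutions $\varphi_t(x)$ of $\dot x=f(t,x)$ starting at time $t_0$ in $\Omega=x_0+r\mathbb B$, $r>0$, exist on $I$, and that $\|D_2f\|\le L$ along them for some $L$. Then $\varphi_{t_1}(\Omega)$ is closed and convex if*

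$$
rN_2\int_0^Te^{N_1s}\,ds\le1. \tag{22}
$$

*Proof.* Each $\varphi_t$ is a diffeomorphism on a neighborhood of $\Omega$. On $\Omega$, both $\varphi_t'$ and its inverse have norm at most $e^{LT}$. Comparison with the solution starting at $x_0$ shows that $f$ is bounded along the solutions from $\Omega$.

Let $0<r'<r$, $\Omega'=x_0+r'\mathbb B$ and $3\eta=(r-r')e^{-LT}$. Consider a segment of length less than $3\eta$ that starts in $\varphi_t(\Omega')$. Its local lift under $\varphi_t$ is $e^{LT}$-Lipschitz in arc length, and hence stays in a closed ball about $x_0$ of radius less than $r$. By completeness, the lift extends to the whole segment. So $\varphi_t(\Omega)$ contains the open $3\eta$-neighborhood of $\varphi_t(\Omega')$.

Multiply $f$ by $\min\{1,\max\{0,2-\operatorname{dist}(x,\varphi_t(\Omega'))/\eta\}\}$ and extend it by zero. The result is continuous and globally Lipschitz in $x$, and it agrees with $f$ on the $\eta$-neighborhood of $\varphi_t(\Omega')$. By Theorem 4.1 and (21), $\varphi_{t_1}(\Omega')$ is convex.

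Letting $r'\uparrow r$, we see that $\varphi_{t_1}(\operatorname{int}\Omega)$ is convex. On this convex set, $\varphi_{t_1}^{-1}$ is Lipschitz and therefore preserves Cauchy sequences. Thus the closure of the set is $\varphi_{t_1}(\Omega)$. ∎

Reißig's theorem is the case $N_1=M_1$, $N_2=M_2$. His hypotheses imply the boundedness assumption: they give $\mu_+(D_2f)\le M_1$, hence $\|\varphi_t'\|\le e^{|M_1|T}$, and so

$$
\|D_2f(t,\varphi_t(x))\|\le\|D_2f(t,\varphi_t(x_0))\|+M_2re^{|M_1|T}\qquad(x\in\Omega).
$$

Backward time is covered by reversing the equation.

The bound (1) is sharp for the worst vector field with given $M_1$ and $M_2$. The constant in (19) is the right one for each individual vector field.

**Theorem 4.3.** *Let $f\colon X\to X$ be Lipschitz, with flow $\varphi_t$. Let $N(f)\in[0,\infty]$ be the least constant $N_2$ for which $f$ satisfies (19) on $X$. Let $r^*(t)$ be the supremum of all $r\ge0$ such that $\varphi_t$ maps every closed ball of radius at most $r$ onto a convex set. Then*

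$$
\lim_{t\downarrow0}t\,r^*(t)=\frac1{N(f)}\qquad\text{in }[0,\infty].
$$

*Proof.* Theorem 4.1 with $W=\{0\}$ and $N_1=3L$, together with (21), gives $\liminf t\,r^*(t)\ge1/N(f)$.

Conversely, let $0<m<\infty$ and $\limsup t\,r^*(t)>1/m$. We must show that $N(f)\le m$. Along some sequence $t\downarrow0$, all balls of radius $r=1/(mt)$ have convex images. Fix $x$, $s$ and orthonormal $n,h$. For small $t$, the ball $B_t=x-rn+r\mathbb B$ contains the points

$$
x_\pm=x\pm sh-\big(r-\sqrt{r^2-s^2}\big)n=x\pm sh-\tfrac12mts^2n+O(t^2).
$$

The midpoint of their images is

$$
y=x+\tfrac t2\big(f(x+sh)+f(x-sh)-ms^2n\big)+O(t^2).
$$

By convexity, $\varphi_{-t}(y)=y-tf(x)+O(t^2)$ lies in $B_t$. Hence $\langle n,\varphi_{-t}(y)-x\rangle\le0$. Dividing by $t$ and passing to the limit gives (19) with $N_2=m$. ∎

The following example rests on the classical fact that the projective vector field $x\mapsto\langle e,x\rangle x$ moves lines to lines.

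**Example 4.4.** Let $e\in\mathbb S$ and $q(x)=\langle e,x\rangle x$. Let $\chi\colon\mathbb R\to\mathbb R$ be smooth, compactly supported and equal to $1$ near $0$. For $\varepsilon\in[0,1]$ put

$$
\ell_\varepsilon(x)=\tfrac12\chi(\|x\|^2)\log(\|x\|^2+\varepsilon^2),\qquad f_\varepsilon=\ell_\varepsilon q,\qquad f_0(0)=0 .
$$

These fields are of class $C^1$ and have a common Lipschitz constant. For $x\ne0$,

$$
f_\varepsilon''h^2=2\ell_\varepsilon\langle e,h\rangle h+2(\ell_\varepsilon'h)(q'h)+(\ell_\varepsilon''h^2)q .
$$

The first term is parallel to $h$. The other two are uniformly bounded for $h\in\mathbb S$, because $\|x\|\,\|\ell_\varepsilon'\|$ and $\|x\|^2\|\ell_\varepsilon''\|$ are. Hence all $f_\varepsilon$ are of a common type $(N_1,N_2)$, and (22) gives a positive radius independent of $\varepsilon$.

On the other hand, $f_\varepsilon'(0)=0$ and $\|f_\varepsilon''(0)\|\ge2|\log\varepsilon|$ for $\varepsilon>0$. So the radius that (1) gives for balls about the origin tends to $0$ with $\varepsilon$. The field $f_0$ is not of class $C^{1,1}$, since $f_0(se)=s^2\log|s|\,e$ for small $s\neq0$.

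Finally, the time $T^*$ cannot be increased, even under the stronger hypotheses of [1]. We use a shear like the one in [1]. The additional task is to show that no input fills the dent that the shear produces.

**Theorem 4.5.** *Let $N_0\ge0$, $N_1\in\mathbb R$, $N_2>0$, $r>0$ and $T>T^*$. There is an analytic Lipschitz map $f\colon X\to X$ with*

$$
2\mu_+(f')-\mu_-(f')\le N_1,\qquad\|f''\|\le N_2,
$$

*such that, for $W=N_0\mathbb B$, the reachable set $\mathcal R(T,0,r\mathbb B)$ of (17) is not convex.*

*Proof.* Consider

$$
\dot\kappa=-(m+\mu\kappa+N_0\kappa^2),\qquad\kappa(0)=1/r .
$$

For $(\mu,m)=(N_1,N_2)$, the solution equals $1/R$ on $[0,T^*)$ and crosses zero at $T^*$. So we can fix $\mu<N_1$ such that the solution with $m=N_2$ still becomes negative before $T$.

Nonnegative solutions cannot blow up. Hence the set of $m\in[0,N_2]$ for which $\kappa$ exists and is nonnegative on $[0,T]$ is closed. It contains $0$ but not $N_2$. Choose $m\le N_2$ slightly above its maximum. Then $\kappa$ exists on $[0,T]$ and becomes negative. As $\dot\kappa=-m<0$ at each zero, $\kappa(T)<0$.

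Let $e_1,e_2$ be orthonormal, write $x_i=\langle e_i,x\rangle$, and put

$$
f(x)=\mu x+g(x_2)e_1,\qquad g(s)=m\varepsilon^2\big(1-\cos(s/\varepsilon)\big).
$$

Then $\|f''\|\le m$. Moreover $2\mu_+(f')-\mu_-(f')=\mu+\frac32|g'|\le N_1$ if $\varepsilon>0$ is small.

Let $\dot\xi=\mu\xi+N_0$, $\xi(0)=r$, and $\Phi(t,x)=x_1-\xi(t)+\frac12\kappa(t)x_2^2$. Along any solution of (17),

$$
\dot\Phi=\mu\Phi+\Big[g(x_2)-\tfrac12mx_2^2\Big]+\Big[w_1+\kappa x_2w_2-N_0\big(1+\tfrac12\kappa^2x_2^2\big)\Big]. \tag{23}
$$

Both brackets are nonpositive, and $\Phi(0,\cdot)\le0$ on $r\mathbb B$. Thus $\Phi(T,\cdot)\le0$ on the reachable set.

Now start at $\sqrt{r^2-s^2}\,e_1+se_2$, with $s\ne0$ small, and use the feedback

$$
w=N_0\,\frac{e_1+\kappa x_2e_2}{\sqrt{1+\kappa^2x_2^2}} .
$$

The resulting input is continuous, so the endpoint belongs to the reachable set. The solution stays in the span of $e_1$ and $e_2$, and $x_2(t)/s$ lies between two positive constants independent of $s$. The initial value of $\Phi$ and both brackets in (23) are $O(s^4)$. Therefore

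$$
x_1(T)-\xi(T)=\tfrac12|\kappa(T)|\,x_2(T)^2+O(s^4)>0 .
$$

Replacing $s$ by $-s$ changes only the sign of $x_2$. The midpoint of the two endpoints is $x_1(T)e_1$. There $\Phi(T,\cdot)>0$, so the midpoint is not reachable. ∎

## 5 Application

We add a bounded torque to the damped pendulum considered in [1]:

$$
\dot x_1=x_2,\qquad\dot x_2=-\omega^2\sin x_1-2\gamma x_2+u,\qquad|u|\le a, \tag{24}
$$

where $\omega>0$ and $\gamma,a\ge0$. For $a>0$ the input set is a segment, which is not $N_0$-convex for any $N_0$. Thus Theorem 4.1 does not apply, and we use a comparison family that does not consist of balls.

Put $\lambda=\sqrt{\omega^2+\gamma^2}$ and

$$
\phi_2(s)=e^{-\gamma s}\frac{\sinh\lambda s}{\lambda},\qquad\phi_1(s)=e^{-\gamma s}\cosh\lambda s+\gamma\phi_2(s),
$$

$$
J_0=\omega^2\int_0^{T}e^{2\gamma s}\phi_2^3\,ds,\qquad J_1=\omega^2\int_0^{T}e^{2\gamma s}(\phi_1^2+\phi_2^2)^{3/2}\,ds .
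$$

**Theorem 5.1.** *Let $\Omega\subseteq\mathbb R^2$ be $r$-convex. If $a>0$, assume $(\omega^2-\gamma^2)T^2\le\pi^2$. Then the reachable set $\mathcal R(T,0,\Omega)$ of (24) is convex if*

$$
rJ_1+2aJ_0\le1. \tag{25}
$$

*Proof.* Reachable sets depend continuously on time, so we may decrease $T$ slightly. We may thus assume $2aJ_0<1$ and, if $a>0$, $(\omega^2-\gamma^2)T^2<\pi^2$. For the same reason, it suffices to prove convexity on each interval $[0,T']$ with $T'<T$. Put $\Lambda=1/(1-2aJ_0)$.

Let $F$ be the right-hand side of (24) for $u=0$. Take $n=(-\cos\theta,\sin\theta)$ and $h=(\sin\theta,\cos\theta)$. For $\theta\in[0,\pi]$,

$$
A=F'(x)=\begin{pmatrix}0&1\\ \varsigma&-2\gamma\end{pmatrix}\ \text{ with }|\varsigma|\le\omega^2,\qquad\langle n,F''(x)h^2\rangle\le\omega^2h_1^3 .
$$

**1.)** For $v\in\mathbb R^2$ with $v_1\ge0$, define

$$
\ell(s,v)=\phi_1(s)v_1+\phi_2(s)|v_2|,\qquad Q_0(t,v)=\omega^2\int_0^{T-t}e^{2\gamma s}\ell(s,v)^3\,ds .
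$$

Since $\phi_1'=\omega^2\phi_2$ and $\phi_2'=\phi_1-2\gamma\phi_2$, we have $\langle\nabla_v\ell,Av\rangle\le\partial_s\ell$ for $v_1>0$, $v_2\ne0$. Integration in $s$ shows that, for these $v$, the function $Q=Q_0$ satisfies

$$
\partial_tQ+\langle\nabla_vQ,Av\rangle+2\gamma Q\le-\omega^2v_1^3 . \tag{26}
$$

**2.)** Write $v=\|v\|h(\theta)$ with $\theta\in[0,\pi]$. Along $\dot v=Av$,

$$
\dot\theta=-\langle n,Ah\rangle\le b(\theta):=\cos^2\theta+\omega^2\sin^2\theta+2\gamma\sin\theta\cos\theta .
$$

Let $\Psi_s$ be the flow of $\dot\theta=b(\theta)$ on $\mathbb R$. Since $b(0)=b(\pi)=1$, both $\Psi_s(0)$ and $\Psi_s(\pi)$ increase with $s$.

The value $\Psi_s(0)$ is the angle of $(y,\dot y)$, where $\ddot y+2\gamma\dot y+\omega^2y=0$, $y(0)=0$ and $\dot y(0)=1$. If $a>0$, our assumption gives $y>0$ on $(0,T]$, so $\Psi_T(0)<\pi$. In that case choose a smooth nondecreasing function $g$ that equals $1$ on $(-\infty,\Psi_T(0)]$ and $\Lambda$ on $[\pi,\infty)$. If $a=0$, put $g=1$.

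The function $\chi(t,\theta)=g(\Psi_{T-t}(\theta))$ satisfies

$$
\partial_t\chi+b\,\partial_\theta\chi=0,\qquad\partial_\theta\chi\ge0,\qquad\chi(t,0)=1,\qquad\chi(t,\pi)=\Lambda .
$$

Hence $\chi\ge1$, and $\chi$ does not increase along $\dot v=Av$. It follows that $Q=\chi Q_0$ also satisfies (26).

**3.)** Put $\rho(t,\theta)=1/Q(t,h(\theta))$ on $[0,T']\times[0,\pi]$. This function is positive and Lipschitz, and $\partial_t\rho$ is continuous. Define $K(t)$ by

$$
k(t,p)=\frac12\int_0^\pi|\langle p,h(\vartheta)\rangle|\,\rho(t,\vartheta)\,d\vartheta .
$$

The distribution $\mathcal D|\sin|$ consists of atoms of mass $2$ at the multiples of $\pi$. Therefore $\mathcal D\,k(t,n(\cdot))$ is the $\pi$-periodic extension of $\rho(t,\cdot)$, and $\partial_\theta z(t,n(\theta))=\rho h$. As $\rho$ is bounded, all $K(t)$ are summands of one ball, which gives (K2). Property (K1) is clear.

We have $Q(0,h)\le\Lambda J_1$, so (25) gives $\rho(0,\cdot)\ge r$. Hence $r\mathbb B$, and with it $\Omega$, is a summand of $K(0)$.

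**4.)** It remains to verify condition 3 of Theorem 3.1. Here

$$
G(t,c,n(\theta))=\partial_tk(t,n(\theta))-\psi(\theta)-a|\sin\theta|,\qquad\psi=\langle n,F(z(t,n)-c)\rangle .
$$

Since $Q$ is homogeneous of degree three in $v$, at $v=h$ we have $\nabla_vQ=3\rho^{-1}h+\rho^{-2}(\partial_\theta\rho)\,n$. Also $\langle h,Ah\rangle+\langle n,An\rangle=-2\gamma$. Multiplying (26) by $\rho^2$ therefore gives

$$
\partial_t\rho\ge\partial_\theta\rho\,\langle n,Ah\rangle+\rho\big(2\langle h,Ah\rangle-\langle n,An\rangle\big)+\rho^2\omega^2|h_1|^3
$$

almost everywhere on $(0,\pi)$. Both sides are unchanged when $(n,h)$ is replaced by $(-n,-h)$, so the inequality holds for almost all $\theta$. By (4), $\mathcal D\,G(t,c,n(\cdot))$ is nonnegative away from the multiples of $\pi$.

At those multiples, $\langle n,Ah\rangle=-1$. The first line of (4) shows that $\mathcal D\,G(t,c,n(\cdot))$ has there an atom of mass

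$$
\rho(t,0)-\rho(t,\pi)-2a=\frac{1-1/\Lambda}{Q_0(t,(0,1))}-2a .
$$

This is nonnegative, because $1-1/\Lambda=2aJ_0$ and $Q_0(t,(0,1))\le J_0$. Proposition 2.1 and Theorem 3.1 complete the proof. ∎

The functions $\phi_1,\phi_2$ come from the comparison system used in Section 5 of [1]. The better of the two pendulum bounds there requires $\omega\ge\max\{1,\gamma\}$ and $2T\sqrt{\omega^2-\gamma^2}\le\pi$. It is obtained by estimating $J_1$ from above. So for $a=0$, the radius $1/J_1$ is at least as large, and it is valid without those restrictions.

For a numerical illustration, let $\omega=1$, $\gamma=0$ and $T=1$. Then $J_0<0.35$, and the Cauchy–Schwarz inequality gives $J_1<2.67$. With torques $|u|\le1$, the set reachable from any disk of radius $0.1$ is therefore convex, wherever the disk lies in the phase plane.

## 6 Conclusions

A Lipschitz control system propagates the summands of a comparison family exactly when the function (8) is convex in $p$. This equivalence concerns all initial times and positions. For a single initial set, we obtain the localized sufficient condition of Theorem 3.2.

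With balls as comparison sets, the criterion extends Reißig's theorem to additive inputs, with a sharp time bound. It also replaces $C^{1,1}$ smoothness by condition (19), which is necessary and sufficient for a Lipschitz vector field to have an admissible radius of order at least $1/T$ for small $T$. Other comparison sets make it possible to treat systems such as the pendulum with bounded torque, whose velocity sets are not strongly convex.
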